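# The Choice of Square Root in Whitened Local Polynomial Regression with Long-Memory Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression model with correlated errors can be multiplied by a square root of the inverse covariance matrix and then smoothed by weighted local polynomial fitting. Unlike generalized least squares, the result depends on the root chosen. We study this dependence for an equally spaced design and a known spectral density of order $|\omega|^{-2d}$, $0<d<1/2$. The polynomial has degree $p\ge1$ and the regression function has a bounded derivative of order $s=p+1$. Over all square roots, all global bandwidths and a class of kernels containing the usual compactly supported ones, the best rate of the maximal mean averaged squared error is $n^{-2s(1-2d)/(2s+1-d)}$, up to a logarithmic factor. Thus no root attains the optimal rate $n^{-2s(1-2d)/(2s+1-2d)}$. For fractional ARIMA errors, the local linear estimator built on the Cholesky root is not even asymptotically unbiased. The optimal rate is recovered when the root changes with the point of estimation.

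**Key Words:** Local polynomial fitting; prewhitening; long memory; rate of convergence.

**AMS subject classification:** 62G08, 62G20, 62M10.

## 1 Introduction

Local polynomial (LP) fitting is a standard way of estimating the function $m$ in the model

$$Y_t=m(x_t)+\varepsilon_t,\qquad x_t=t/n,\quad 1\le t\le n,\tag{1.1}$$

where the errors are centred and stationary, with positive definite covariance matrix $\Omega$. The ordinary LP estimator makes no use of $\Omega$. Vilar-Fernández and Francisco-Fernández (2002) proposed multiplying the model by a matrix $P$ with $P^\top P=\Omega^{-1}$ and attaching the kernel weights to the transformed equations. For AR(1) errors and lower triangular $P$, they proved that this estimator has the same limit law as the ordinary one. They also suggested extending it to other correlation structures.

Weights of the same form were used for panel data by Ullah and Roy (1998). Other ways of incorporating $\Omega$ are studied by Lin and Carroll (2000), Xiao et al. (2003), Chen and Jin (2005) and Martins-Filho and Yao (2009), for clustered or weakly dependent data. Under long memory, optimal rates were obtained by Hall and Hart (1990) and Feng and Beran (2013), and ordinary LP fitting attains them.

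The equation $P^\top P=\Omega^{-1}$ determines $P$ only up to an orthogonal factor. This factor cancels in generalized least squares, but it does not cancel once a diagonal weight matrix is placed between $P^\top$ and $P$. We ask whether there is always a square root that makes the whitened estimator rate optimal and, if not, what the best root achieves. To our knowledge this question has not been considered.

Under long memory the answer is negative. For $p\ge1$ and a global bandwidth, we find the exact exponent of the best rate. The lower bound holds for every root and for each of the usual compactly supported kernels. It is attained, up to a logarithm, with the uniform kernel. We also compute the bias of the local linear estimator based on the triangular root, which can be too large even when the covariances are summable.

Section 2 defines the estimators and Section 3 states the results. Section 4 compares the estimators, and Section 5 contains the proofs.

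## 2 Definition of the estimators

Fix $p\ge1$ and put $s=p+1$. Let $e(x)=(1,x,\dots,x^p)^\top$ and let $X$ have rows $e(x_t)^\top$. For a kernel $K$ and a bandwidth $0<h\le1$, let $W_x$ be the diagonal matrix with entries $K((x_t-x)/h)$.

A *whitening matrix* is a nonrandom $n\times n$ matrix $P$ with $P^\top P=\Omega^{-1}$. It defines the estimator

$$\hat m_P(x)=e(x)^\top\big(X^\top P^\top W_xPX\big)^{-1}X^\top P^\top W_xPY.\tag{2.1}$$

The estimator does not depend on the basis used for the polynomials of degree at most $p$, and it reproduces these polynomials.

We write $\hat m_C$ for (2.1) when $P$ is the lower triangular whitening matrix with positive diagonal. Then $(P\varepsilon)_t$ is the standardized error in the linear prediction of $\varepsilon_t$ from $\varepsilon_1,\dots,\varepsilon_{t-1}$. For AR(1) errors, $\hat m_C$ is the first component of estimator (2.10) of Vilar-Fernández and Francisco-Fernández (2002).

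We also consider a root that depends on $x$. Order the observations by their distance from $x$, breaking ties arbitrarily. Let $(P_x\varepsilon)_t$ be the standardized error in the prediction of $\varepsilon_t$ from the errors that precede it in this order. The *outward estimator* is $\hat m_O(x)=\hat m_{P_x}(x)$. This ordering was introduced by Anderes and Stein (2011) for local likelihood estimation of covariance parameters.

Let $\mathcal F=\{m\in C^s[0,1]:\ |m^{(s)}|\le1\}$. The risk of (2.1) is

$$R(P,h)=\sup_{m\in\mathcal F}\frac1n\sum_{i=1}^nE\big(\hat m_P(x_i)-m(x_i)\big)^2 .$$

We set $R(P,h)=\infty$ if the inverse in (2.1) fails to exist at some design point.

## 3 Asymptotic analysis

The following assumptions are used.

**A.1.** The kernel $K$ is even, vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$. Moreover, $K(0)=1$ and $K(u)\ge c_K(1-u)^\kappa$ on $[0,1)$, for some $0<c_K\le1$ and $\kappa\ge0$.

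**A.2.** The errors have a spectral density $\varphi$ with $c_\varphi|\omega|^{-2d}\le\varphi(\omega)\le C_\varphi|\omega|^{-2d}$ on $[-\pi,\pi]$, where $c_\varphi>0$ and $0<d<1/2$.

**A.3.** The partial autocorrelations satisfy $t^{1+\gamma}\alpha_t\to\alpha\ne0$, where either $\gamma=0$ and $|\alpha|<1/2$, or $0<\gamma<1$.

The uniform, triangular, Epanechnikov and quartic kernels satisfy A.1. Fractional ARIMA errors with memory parameter $0<d<1/2$ satisfy A.2. They also satisfy A.3 with $\gamma=0$ and $\alpha=d$ (Hosking, 1981; Inoue, 2008).

We begin with the triangular root.

**Proposition 3.1.** *Assume A.1 and A.3. Let $p=1$, $m(u)=u^2$, $0<x<1$, $h\to0$ and $nh\to\infty$. If $\gamma=0$, then*

$$E\hat m_C(x)-m(x)\longrightarrow-\frac{\alpha(1+\alpha)}{(1-2\alpha)(2-2\alpha)}\,x^2.\tag{3.1}$$

*If $0<\gamma<1$, then, with $\mu_K=\int u^2K/\int K$,*

$$E\hat m_C(x)-m(x)=\mu_Kh^2-\frac{\alpha}{2-\gamma}\,x^{2-\gamma}n^{-\gamma}+o(h^2+n^{-\gamma}).\tag{3.2}$$

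One might hope that another root removes this defect. The first obstacle is that, for any fixed $P$, estimates with disjoint windows are uncorrelated. Averaging them would estimate a constant too accurately unless their variances are large. Write $N=\lfloor nh\rfloor$.

**Proposition 3.2.** *Assume A.1. For any positive definite $\Omega$ and any whitening matrix with $R(P,h)<\infty$,*

$$\frac1n\sum_{i=1}^n\operatorname{Var}\hat m_P(x_i)\ge\frac{n}{(2N+1)\,\mathbf 1^\top\Omega^{-1}\mathbf 1}.$$

Under A.2 this bound has order $n^{2d-1}/h$, whereas the ordinary estimator has variance of order $(nh)^{2d-1}$. This does not yet settle the question, because a well chosen $P$ can resolve features much narrower than $h$. The next result limits that effect. Write $(\hat m_P(x_i))_{i=1}^n=VPY$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Proposition 3.3.** *Assume A.1 and A.2, and suppose that $R=R(P,h)\le1$. Put $H=n/N$. There are constants $C_1,C$ such that, for large $n$ and each integer $k\ge C_1H\log n$, some matrix $V_1$ of rank at most $k$ satisfies*

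$$\|V-V_1\|_F^2\le C\,nR\,\frac{H\log n}{k}.$$

Together, these two propositions give the lower bound.

**Theorem 3.1.** *Under A.1 and A.2 there is $c>0$ such that, for all large $n$, every whitening matrix $P$ and every $0<h\le1$ satisfy*

$$R(P,h)\ge c\,\big(n^{1-2d}\sqrt{\log n}\,\big)^{-2s/(2s+1-d)}.$$

The power of $n$ cannot be improved.

**Theorem 3.2.** *Assume A.2 and let $K=1_{[-1,1]}$. For all large $n$ there are a whitening matrix $P$ and a bandwidth $h$ with*

$$R(P,h)\le C\,n^{-2s(1-2d)/(2s+1-d)}.$$

All constants in these results depend only on $p$ and on the constants in A.1 and A.2. This gives the exact exponent.

**Corollary 3.1.** *Assume A.2. Let $R_n^*$ be the infimum of the risk over all whitening matrices, all $0<h\le1$ and all kernels satisfying A.1 with given $c_K,\kappa$. Then*

$$\lim_{n\to\infty}\frac{\log R_n^*}{\log n}=-\frac{2s(1-2d)}{2s+1-d}.$$

The loss comes from using the same root at every point.

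**Theorem 3.3.** *Under A.1 and A.2, if $h\le1$ and $nh$ is large enough,*

$$\sup_{m\in\mathcal F}\max_{1\le i\le n}E\big(\hat m_O(x_i)-m(x_i)\big)^2\le C\big(h^{2s}+(nh)^{2d-1}\big).$$

*For $h=n^{-(1-2d)/(2s+1-2d)}$ the right-hand side has order $n^{-2s(1-2d)/(2s+1-2d)}$.*

## 4 Comparison of the estimators

Table 1 evaluates the formulas of Section 3 for local linear fitting with fractional ARIMA errors. It involves no simulation.

| $d$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Limit of $E\hat m_C(x)/m(x)$ for $m(x)=x^2$ | 0.924 | 0.750 | 0.304 | −1.333 |
| Rate exponent, best fixed root | 0.653 | 0.500 | 0.340 | 0.174 |
| Rate exponent, outward root | 0.667 | 0.522 | 0.364 | 0.190 |

Table 1: $p=1$. An exponent $r$ stands for the rate $n^{-r}$.

The gap between the exponents is small, but the failure of the triangular root is severe. At $d=1/3$, the expected estimate of the parabola $x^2$ tends to zero at every interior point.

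The failure is not confined to long memory. Every sequence in $(-1,1)$ is the partial autocorrelation function of a stationary Gaussian process. If the sequence is summable, Baxter's theorem gives summable covariances and a positive spectral density (Simon, 2005, Chapter 5). Take such a process satisfying A.3 with $0<\gamma<2/5$, and let $h\asymp n^{-1/5}$. The second term in (3.2), multiplied by $\sqrt{nh}$, then diverges. Gaussian laws converge only if their means do. Hence the limit theorem proved for AR(1) errors by Vilar-Fernández and Francisco-Fernández (2002) does not extend to all errors with summable covariances.

A logarithmic gap remains between Theorems 3.1 and 3.2. We have not determined the best exponent for a prescribed kernel other than the uniform one, and we do not treat estimated covariances or variable bandwidths. The root in Theorem 3.2 serves to prove sharpness and is not a practical proposal.

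## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line. A function is identified with its vector of values at the design points. We write $|u|$ for the Euclidean norm, $\Delta u$ for the vector of first differences, and

$$\|u\|_n^2=|u|^2/n,\qquad \|u\|_*^2=u^\top\Omega^{-1}u=|Pu|^2,\qquad \nu=n^{1-2d}.$$

Put $e_i=e(x_i)$, $W_i=W_{x_i}$ and $w_r=K(r/(nh))$. Let $Z=PX$, with rows $z_t^\top$. The rows $v_i^\top$ of $V$ are given by

$$v_i=W_iZb_i,\qquad b_i=(Z^\top W_iZ)^{-1}e_i.\tag{5.1}$$

Thus $Z^\top v_i=e_i$, the vector $v_i$ is supported in $[i-N,i+N]$, and $\operatorname{Var}\hat m_P(x_i)=|v_i|^2$. Existence of the inverse forces $N\ge1$.

**Lemma 5.1.** *Assume A.2. Let $\Omega_M$ be the covariance matrix of $M$ consecutive errors, and let $u\in\mathbb R^M$.*

*(a) For every finitely supported extension $\bar u$ of $u$ to $\mathbb Z$, we have $u^\top\Omega_M^{-1}u\le C|\bar u|^{2-2d}|\Delta\bar u|^{2d}$. In particular, $u^\top\Omega_M^{-1}u\le C|u|^2$.*

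*(b) If $|u_t|\le1$ and $|u_{t+1}-u_t|\le1/M$ for all $t$, then $u^\top\Omega_M^{-1}u\le CM^{1-2d}$.*

*(c) $u^\top\Omega_M^{-1}u\ge cM^{-2d}|u|^2$.*

*Proof.* Let hats denote Fourier transforms, and normalize $\varphi$ so that $a^\top\Omega_Ma=(2\pi)^{-1}\int|\hat a|^2\varphi$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$u^\top\Omega_M^{-1}u=\sup_{a\ne0}\frac{(a^\top u)^2}{a^\top\Omega_Ma}\le\frac1{2\pi}\int\frac{|\hat{\bar u}|^2}{\varphi}\le C\int|\hat{\bar u}|^2\,|1-e^{i\omega}|^{2d}.$$

Hölder's inequality gives (a). For (b), extend $u$ linearly to zero over $M$ steps on each side.

For (c), split $\int|\hat a|^2\varphi$ at $|\omega|=1/M$. Use $|\hat a|^2\le M|a|^2$ on the inner part and $\varphi\le CM^{2d}$ on the outer part. This gives $\Omega_M\le CM^{2d}I$. □

**Proof of Proposition 3.1.** Let $c_t$ be the sum of row $t$ of the triangular root. Let $\pi_t$ be that row divided by $c_t$, regarded as a signed measure of mass one on $\{1,\dots,t\}$. The Durbin–Levinson recursion shows that $c_t>0$,

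$$\frac{c_{t+1}^2}{c_t^2}=\frac{1-\alpha_t}{1+\alpha_t},\qquad \pi_{t+1}=(1+\beta_t)\pi_t^{+}-\beta_t\pi_t^{-},\qquad\beta_t=\frac{\alpha_t}{1-\alpha_t}.$$

Here $\pi_t^+$ and $\pi_t^-$ are the images of $\pi_t$ under $u\mapsto u+1$ and $u\mapsto t+1-u$.

Let $a_t$ be the mean of $\pi_t$, let $b_t$ be its second central moment, and put $D_t=2a_t-t$. Then

$$a_{t+1}-a_t=1+\beta_tD_t,\qquad D_{t+1}=(1+2\beta_t)D_t+1,\qquad b_{t+1}-b_t=-\beta_t(1+\beta_t)D_t^2 .$$

Put $d_0=\lim t\beta_t$, which equals $\alpha$ if $\gamma=0$ and zero otherwise, and put $D=1/(1-2d_0)$. The sequence $E_t=D_t-Dt$ satisfies $E_{t+1}=(1+2\beta_t)E_t+o(1)$. Since $2|d_0|<1$, it follows that $E_t=o(t)$. Therefore

$$a_{t+1}-a_t\to A:=1+d_0D>0,\qquad b_{t+1}-b_t\sim-\alpha D^2t^{1-\gamma},\qquad b_t\sim-\frac{\alpha D^2t^{2-\gamma}}{2-\gamma}.\tag{5.2}$$

Set $A_t=a_t/n$ and $B_t=b_t/n^2$. Then $E\hat m_C(x)$ is the value at $x$ of the least squares line of $A_t^2+B_t$ on $A_t$, with weights $K((x_t-x)/h)c_t^2$. Across the window, $c_t^2$ is constant up to a factor $1+o(1)$.

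Let $\bar A,\bar B$ be the weighted means, let $\sigma^2$ be the weighted variance of $A_t$, and put $\delta=\bar A-x$. Let $k_1$ and $k_2$ be the least squares slopes of $(A_t-\bar A)^2$ and of $B_t$ on $A_t$. Expanding $A_t^2$ about $\bar A$ gives

$$E\hat m_C(x)-x^2=\sigma^2-\delta^2+\bar B-\delta(k_1+k_2).\tag{5.3}$$

A least squares slope is a convex combination of the slopes between consecutive points. Hence (5.2) yields

$$\sigma^2\sim A^2\mu_Kh^2,\quad k_1=O(h),\quad \bar B\sim-\frac{\alpha D^2x^{2-\gamma}n^{-\gamma}}{2-\gamma},\quad k_2\sim-\frac{\alpha D^2x^{1-\gamma}n^{-\gamma}}{A}.$$

If $\gamma=0$, then $\delta\to\alpha Dx$ and $D/A=1/(1-\alpha)$. So (5.3) tends to $D^2x^2\{-\alpha^2-\alpha/2+\alpha^2/(1-\alpha)\}$, which equals the limit in (3.1).

If $\gamma>0$, then $A=D=1$ and $a_t=t+O(t^{1-\gamma})$. Hence $\delta=O(n^{-\gamma})+o(h)$, and (5.3) gives (3.2). □

**Proof of Proposition 3.2.** Let $a_i=\sum_{|t-i|\le N}(P\mathbf 1)_t^2$. Since $v_i^\top P\mathbf 1=1$, we have $|v_i|^2\ge1/a_i$. Also $\sum_ia_i\le(2N+1)\mathbf 1^\top\Omega^{-1}\mathbf 1$. Jensen's inequality gives the result. □

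**Proof of Proposition 3.3.** We use logarithms of determinants to count how often a Gram matrix can change, a device familiar from Lai and Wei (1982). It rests on the fact that

$$0<A\le A'\quad\Longrightarrow\quad A'\le\frac{\det A'}{\det A}\,A.\tag{5.4}$$

Put $z_t=0$ outside $\{1,\dots,n\}$, and let $\Lambda[a,b]=\sum_{a\le t\le b}z_tz_t^\top$. By Lemma 5.1(a), $\Lambda[1,n]\le CnI$. Divide $\{1,\dots,n\}$ into at most $3H$ segments of consecutive integers, each of diameter at most $N/2$. Fix one segment $[a,a']$.

*Step 1: few windows are nearly singular.* We have $|v_j|^2\le nR\le n$ and $e_j=Z^\top v_j$. Hence, for every $b\in\mathbb R^s$,

$$(e_j^\top b)^2\le n\,b^\top\Lambda[j-N,j+N]\,b.$$

Apply this to $s$ consecutive indices $j$, one of which is $i$. Lagrange interpolation gives $|b|^2\le Cn^{2p}\max_j(e_j^\top b)^2$. Therefore

$$\Lambda[i-N-p,\,i+N+p]\ge9\theta I,\qquad\theta=cn^{-2p-1}.$$

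Call $i$ *exceptional* if some unit vector $b$ satisfies $b^\top\Lambda[i-N+1,i+N-1]b<\theta$. For this $b$, either $b^\top\Lambda[i+N,i+N+p]b\ge4\theta$ or $b^\top\Lambda[i-N-p,i-N]b\ge4\theta$.

Consider the first case, with $i\in[a,a']$, and put $F(r)=\log\det(\theta I+\Lambda[a,r])$. Since $a\ge i-N+1$, (5.4) gives

$$F(i+N+p)-F(i+N-1)\ge\log3.$$

The function $F$ is nondecreasing, with total increase $O(\log n)$. Each of its increments is counted for at most $s$ values of $i$. The second case is symmetric. So the segment contains $O(\log n)$ exceptional indices.

By A.1, $w_{N-1}\ge c_Kn^{-\kappa}$. Thus every nonexceptional index satisfies

$$B_i:=Z^\top W_i^2Z\ge\theta'I,\qquad\theta'=c_K^2n^{-2\kappa}\theta.$$

*Step 2: the remaining windows fall into few groups.* For $i\in[a,a']$ define

$$B_i^+=\theta'I+\sum_{t\ge a}w_{(t-i)_+}^2z_tz_t^\top,\qquad B_i^-=\theta'I+\sum_{t\le a'}w_{(i-t)_+}^2z_tz_t^\top.$$

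The first matrix is nondecreasing in $i$ and the second is nonincreasing. Both lie between $\theta'I$ and $CnI$. Since $w_{t-i}\ge K(1/2)$ for $t\in[a,a']$, we have $B_i^\pm\le CB_i$ whenever $i$ is not exceptional.

Note that $w_{t-i}^2=w_{(t-i)_+}^2+w_{(i-t)_+}^2-1$ and $(w_{t-i}-w_{t-j})^2\le|w_{t-i}^2-w_{t-j}^2|$. For $i<j$ in the segment, these relations give

$$Z^\top(W_i-W_j)^2Z\le(B_j^+-B_i^+)+(B_i^--B_j^-).\tag{5.5}$$

The function $i\mapsto\log\det B_i^+-\log\det B_i^-$ is nondecreasing, with total increase $O(\log n)$. Given $0<\delta\le1$, split the segment into $O(\delta^{-1}\log n)$ groups, on each of which this function varies by at most $\delta$.

For $i<j$ in one group, (5.4) bounds the right-hand side of (5.5) by $2\delta(B_i^++B_j^-)$. By monotonicity, this is at most $2\delta(B_l^++B_l^-)$ for both $l=i$ and $l=j$.

Choose a representative $j$ in each group. For nonexceptional $i$ in that group,

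$$|v_i-W_jZb_i|^2\le C\delta\,b_i^\top B_ib_i=C\delta|v_i|^2.$$

Form $V_1$ by replacing each such $v_i$ by $W_jZb_i$ and keeping the exceptional rows. The replaced rows of one group span at most $s$ dimensions. Hence $\operatorname{rank}V_1\le C_1\delta^{-1}H\log n$ and $\|V-V_1\|_F^2\le C\delta nR$. Take $\delta=C_1H(\log n)/k$. □

**Proof of Theorem 3.1.** Let $k=\lceil(\nu\sqrt{\log n})^{1/(2s+1-d)}\rceil$. Suppose that $R=R(P,h)\le c_0k^{-2s}$, where $c_0\le1$ is a small constant. Proposition 3.2 and Lemma 5.1(b) give

$$H\le C\nu R\le Cc_0\,k^{1-d}/\sqrt{\log n}.\tag{5.6}$$

Since $d>0$, we have $C_1H\log n\le k$ for large $n$. Let $V_1$ be given by Proposition 3.3.

Take a nonzero smooth function $\psi$ supported in $(0,1)$, and put $\psi_l(x)=\psi(2kx-l+1)$ for $1\le l\le2k$. These vectors have disjoint supports. Because $k=o(n)$, they satisfy $|\psi_l|^2\asymp n/k$.

Let $T$ be their span. Each $u\in T$, extended by zero, satisfies $|\Delta u|\le C(k/n)|u|$. By Lemma 5.1(a), $|Pu|^2\le C(k/n)^{2d}|u|^2$ on $T$.

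Choose a $k$-dimensional subspace $T'\subset T\cap\ker(V_1P)$, and put $S=VP$. By Proposition 3.3 and (5.6),

$$\|S|_{T'}\|_F^2\le C\,nR\,\frac{H\log n}{k}\Big(\frac kn\Big)^{2d}\le C(\nu R)^2k^{2d-1}\log n\le Cc_0^2k.$$

For small $c_0$ this is at most $k/4$. Then

$$\|(I-S)|_T\|_F\ge\|(I-S)|_{T'}\|_F\ge\sqrt k/2.$$

All the functions $ck^{-s}\sum_l\pm\psi_l$ belong to $\mathcal F$. Averaging their squared biases over the signs gives

$$R\ge c\,k^{-2s}\,\frac1n\sum_l|(I-S)\psi_l|^2\ge c\,k^{-2s-1}\|(I-S)|_T\|_F^2\ge c\,k^{-2s},$$

where $c$ does not depend on $c_0$. For small $c_0$ this is a contradiction. □

The construction in Theorem 3.2 needs an auxiliary smoother.

**Lemma 5.2.** *Assume A.2, and let $k\to\infty$ with $k=o(n)$. There is an $n\times n$ matrix $L$ such that*

$$|Lu|\le C|u|,\qquad\|Lu\|_\infty\le C\|u\|_\infty,\qquad|\Delta Lu|^2\le C(n/k)^{2d-2}\|u\|_*^2$$

*for all $u$, and $\|Lm-m\|_\infty\le Ck^{-s}$ for all $m\in\mathcal F$.*

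*Proof.* Let $L$ be the ordinary LP smoother of degree $p$, with triangular kernel and bandwidth $1/k$, and put $\ell=n/k$. Its normalized moment matrices are uniformly positive definite, also at the boundary. They change by $O(1/\ell)$ from one design point to the next.

Hence $L$ and $B=\Delta L$ are band matrices of width $O(\ell)$, with entries $O(\ell^{-1})$ and $O(\ell^{-2})$ respectively. Since $L$ reproduces polynomials, all assertions except the bound on $\Delta Lu$ follow.

The rows of $B$ sum to zero, so their partial sums form a band matrix with entries $O(\ell^{-1})$. Thus $a=B^\top y$ and its sequence of partial sums $a'$ satisfy

$$|a|\le C|y|/\ell,\qquad|a'|\le C|y|,\qquad|\hat a(\omega)|\le|\omega|\,|\hat a'(\omega)|.$$

Splitting the spectral integral at $|\omega|=1/\ell$ gives

$$a^\top\Omega a\le C\big(\ell^{2d-2}|a'|^2+\ell^{2d}|a|^2\big)\le C\ell^{2d-2}|y|^2.$$

Finally, $(y^\top Bu)^2\le(a^\top\Omega a)\|u\|_*^2$. □

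**Proof of Theorem 3.2.** Let $k=\nu^{1/(2s+1-d)}$, and let $J$ be the least odd integer not smaller than $k^{1-d}$. Put $N=\lceil n/(2J)\rceil$ and $h=N/n$. Then $J=O(n^{1/4})$ and $J/\nu\asymp k^{-2s}$.

We first prescribe $Z$, which determines $V$. We then construct an approximate right inverse of $V$ and complete it to a whitening matrix.

*Step 1: the matrix $Z$.* Let $q_1,\dots,q_s$ be polynomials of degrees $0,\dots,p$ that are orthonormal for $\|\cdot\|_*$. We work in this basis, so that $e_i=(q_r(x_i))_{r=1}^s$. By Lemma 5.1, the coefficients of $\sqrt\nu\,q_r$ are bounded and $\sqrt\nu\,|q_1|\ge c$. Put $\bar e(x)=\sqrt\nu\,(q_1(x),q_2(x))^\top$.

Divide the indices into *cells*

$$E_l=\{(l-1)N+1,\dots,lN\}\cap\{1,\dots,n\},\qquad1\le l\le2J.$$

Only the last cell can be incomplete, and it lacks fewer than $2J$ indices. Group the cells into *blocks* $D_0=E_1$, $D_j=E_{2j}\cup E_{2j+1}$ for $0<j<J$, and $D_J=E_{2J}$.

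Number the indices of an even cell from left to right, and those of an odd cell from right to left. In a cell $E$, call the first $|E|-p$ indices *light*, the next one *heavy*, and the last $p-1$ *auxiliary*.

Let $0<\eta\le1/8$ be a constant to be fixed below. Give the light indices masses $\mu_t$ so that, in each cell, the first $a$ of them have total mass $M(a)=\eta(1+a/N)$. Give the heavy indices of each block equal masses, chosen so that the block has total mass one. Each heavy mass is at least $1/4$.

For $0\le l\le(J-1)/2$, let $\zeta_{2l}$ and $\zeta_{2l+1}$ be the unit vectors in $\mathbb R^2$ at angles $\pi/4$ and $-\pi/4$ from $\bar e(2l/J)$. Put $\tau=2/(J+1)$.

For light or heavy $t\in D_j$, let $z_t=\sqrt{\tau\mu_t}\,(\zeta_j^\top,0,\dots,0)^\top$. At the auxiliary indices of each cell, let $z_t$ run through the coordinate vectors numbered $3,\dots,s$, multiplied by $(2J)^{-1/2}$. Then $Z^\top Z=I$. Define $V$ by (5.1).

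Let $2Nj<i\le2N(j+1)$, and keep the notation $x_i=i/n$ also for $i>n$. Then $x_i=j/J+O(1/J)$. So, for large $n$, the vectors $\zeta_j$ and $\zeta_{j+1}$ are nearly orthogonal and

$$\bar e(x_i)=\lambda_i\zeta_j+\lambda_i'\zeta_{j+1},\qquad c\le\lambda_i,\lambda_i'\le C.$$

Within this range of $i$, both coefficients have increments $O(1/n)$.

For $i\le n$ in this range, the window $[i-N,i+N]$ meets only the blocks $D_j$ and $D_{j+1}$. It contains the whole cell of $i$, and the index numbered 1 in each of $E_{2j+1}$ and $E_{2j+2}$. Therefore $Z^\top W_iZ\ge c\eta J^{-1}I$. Since $W_i^2=W_i$,

$$|v_i|^2=e_i^\top(Z^\top W_iZ)^{-1}e_i\le R_0:=CJ/(\eta\nu).\tag{5.7}$$

Suppose that $y_t=\sqrt{\tau\nu\mu_t}\,g_t$ at light and heavy indices, and $y_t=0$ at auxiliary ones. Solving the least squares problem in the window gives

$$(Vy)_i=\lambda_i\bar g_j+\lambda_i'\bar g_{j+1},\tag{5.8}$$

where $\bar g_j$ is the $\mu$-weighted mean of $g$ over the part of $D_j$ in the window.

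*Step 2: an approximate right inverse.* Put $[u]^2=\|u\|_n^2+N^2|\Delta u|^2/n$. We construct a linear map $\Gamma$ with $Z^\top\Gamma=0$ and

$$|\Gamma u|^2\le C\eta\nu[u]^2,\qquad\|V\Gamma u-u\|_n^2\le C\big(N^{-2}[u]^2+N^{-1}\|u\|_\infty^2\big),\tag{5.9}$$

where $C$ does not depend on $\eta$, provided that $\eta$ is small.

For a sequence $f$ on $\{1,\dots,N\}$, put $[f]_N^2=|f|^2/N+N|\Delta f|^2$. Then $\|f\|_\infty\le C[f]_N$. Set $u_i=u_n$ for $n<i\le2NJ$. The restrictions $u^{(l)}$ of $u$ to the $2J$ consecutive stretches of length $N$ satisfy $\sum_l[u^{(l)}]_N^2\le CJ[u]^2$.

Let $\chi(a)=M(a)/(1-M(a))$. For $1\le a\le N$, define $f_0(a)=\tilde f_J(a)=0$ and, for $0\le j<J$,

$$\begin{aligned}\lambda_i'f_{j+1}(a)&=u_i+\lambda_i\chi(a)f_j(a),&&i=2Nj+a,\\ \lambda_i\tilde f_j(a)&=u_i+\lambda_i'\chi(a)\tilde f_{j+1}(a),&&i=2N(j+1)+1-a.\end{aligned}\tag{5.10}$$

The first recursion runs forward in $j$, and the second runs backward. The function $\chi$ is $O(\eta)$ and has increments $O(\eta/N)$. Hence

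$$[f_{j+1}]_N\le C[u^{(2j+1)}]_N+C\eta[f_j]_N.$$

The same inequality holds in the maximum norm, and the analogous ones hold for $\tilde f$. For small $\eta$ they give

$$\sum_j\big([f_j]_N^2+[\tilde f_j]_N^2\big)\le CJ[u]^2,\qquad\max_j\big(\|f_j\|_\infty+\|\tilde f_j\|_\infty\big)\le C\|u\|_\infty.\tag{5.11}$$

Attach $f_j$ to the cell $E_{2j}$ and $\tilde f_j$ to the cell $E_{2j+1}$. In a cell with attached sequence $f$, define $g$ on the light indices by requiring its weighted mean over the first $a$ indices to be $f(a)$. Explicitly,

$$g(1)=f(1),\qquad g(a)=f(a)+(N+a-1)\big(f(a)-f(a-1)\big)\quad(a\ge2).$$

Choose $g$ at the heavy index so that $\sum\mu_tg_t=0$ over the cell. Then $\sum\mu_tg_t^2\le C\eta[f]_N^2$ over the cell.

Let $\Gamma u$ be the vector $y$ corresponding to this $g$. The zero sums give $Z^\top\Gamma u=0$, and (5.11) gives the first bound in (5.9).

For the second bound, take $i=2Nj+a$ with $2\le a\le|E_{2j+2}|-p$. Its window consists of the indices numbered at least $a$ in $E_{2j}$ (absent if $j=0$), all of $E_{2j+1}$, and the indices numbered at most $a$ in $E_{2j+2}$. Thus

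$$\bar g_{j+1}=f_{j+1}(a),\qquad\bar g_j=-\chi(a-1)f_j(a-1).$$

By (5.8) and (5.10),

$$(V\Gamma u)_i-u_i=\lambda_i\big\{\chi(a)f_j(a)-\chi(a-1)f_j(a-1)\big\}.$$

The squares of these errors sum over $a$ to at most $C[f_j]_N^2/N$. The same calculation applies, with $\tilde f$, to $i=2N(j+1)+1-a\le n$ with $2\le a\le N-p$. By (5.11), all these indices contribute at most $CN^{-2}[u]^2$ to $\|V\Gamma u-u\|_n^2$.

Only $O(J)$ indices $i$ remain. At each of them, both means in (5.8) have denominator at least $\eta$ and numerator at most $C\eta\|u\|_\infty$ in absolute value. These indices contribute at most $C\|u\|_\infty^2/N$. This proves (5.9).

*Step 3: the whitening matrix.* Let $L$ be as in Lemma 5.2. Since $N\asymp nk^{d-1}$, that lemma and Lemma 5.1(c) give

$$[Lu]^2\le C\|u\|_*^2/\nu.\tag{5.12}$$

By (5.9), we can now fix $\eta$ so small that $A=\Gamma L$ satisfies $|Au|\le\|u\|_*$ for all $u$.

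Let $\Pi$ be the projection onto the polynomials of degree at most $p$ that is orthogonal for $\|\cdot\|_*$. Let $T_0$ consist of the vectors that are constant on consecutive groups of ten indices, and put $T=(I-\Pi)T_0$. Then $\dim T\le n/10+1$.

By (5.7), $\|V\|_F^2\le nR_0$. So $|Vy|^2\le2R_0|y|^2$ on a subspace of dimension at least $n/2$. Let $\mathcal N$ consist of the vectors in that subspace that are orthogonal to $AT$ and to the columns of $Z$. For large $n$, $\dim\mathcal N\ge\dim T$. There is therefore a linear map $A':T\to\mathcal N$ with

$$|A'u|^2=\|u\|_*^2-|Au|^2,\qquad u\in T.$$

Define $Pq_r$ to be column $r$ of $Z$, and put $P=A+A'$ on $T$. This is an isometry from a subspace of $(\mathbb R^n,\|\cdot\|_*)$ into $(\mathbb R^n,|\cdot|)$. Extend it to an isometry of the whole space. Then $P^\top P=\Omega^{-1}$, and the estimator (2.1) equals $VPY$.

*Step 4: the risk.* The variance is at most $R_0\le Ck^{-2s}$.

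The bias is unchanged if $m\in\mathcal F$ is replaced by $u=m-\Pi m$, which also belongs to $\mathcal F$. To bound $u$, first subtract from $m$ its Taylor polynomial at zero. Lemma 5.1(b) then gives $\|m\|_*^2\le C\nu$, and Lemma 5.1(c) bounds the coefficients of $\Pi m$. Hence $\|u\|_*^2\le C\nu$, and $u$ and its derivative are bounded by a constant.

Approximating $u$ in $T_0$ and using Lemma 5.1(a), we find $u_1\in T$ with $\|u-u_1\|_*^2\le C/n$. Now

$$VPu-u=(V\Gamma Lu-Lu)+(Lu-u)+VA'u_1+V(P-A)(u-u_1).$$

We bound the four terms in the squared norm $\|\cdot\|_n^2$. The first is $O(1/N)$, by (5.9) and (5.12). The second is $O(k^{-2s})$, by Lemma 5.2. The third is $O(R_0\nu/n)$, by the choice of $\mathcal N$. The fourth is $O(R_0/n)$, by (5.7).

Since $1/N\le2J/\nu$ and $\nu\le n$, all four are $O(k^{-2s})$. □

**Proof of Theorem 3.3.** Fix $i$ and put $G_r=\{1\le t\le n:|t-i|\le r\}$. The rows of $P_{x_i}$ labelled by $G_r$ whiten the errors in $G_r$. So the sum of their outer products is $\Omega_{G_r}^{-1}$, padded with zeros. With $r=\lfloor N/2\rfloor$, the matrix $Q=P_{x_i}^\top W_iP_{x_i}$ therefore satisfies

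$$K(1/2)\,\Omega_{G_r}^{-1}\le Q\le\Omega_{G_N}^{-1}.$$

Use the basis $((t-i)/N)^j$, $0\le j\le p$, in which $e_i=(1,0,\dots,0)^\top$. By Lemma 5.1(c), $A=X^\top QX\ge cN^{1-2d}I$ for large $N$. Since $W_i^2\le W_i$, the variance is at most $e_i^\top A^{-1}e_i\le CN^{2d-1}$.

Let $\varrho$ be the remainder of the Taylor polynomial of degree $p$ of $m$ at $x_i$. On $G_N$ it is bounded by $h^s$, and its increments are bounded by $h^s/N$. Lemma 5.1(b) gives $\varrho^\top Q\varrho\le Ch^{2s}N^{1-2d}$. By the Cauchy–Schwarz inequality, the squared bias is at most

$$(e_i^\top A^{-1}e_i)(\varrho^\top Q\varrho)\le Ch^{2s}.\qquad\square$$

## References

ANDERES, E. B. and STEIN, M. L. (2011). Local likelihood estimation for nonstationary random fields. *Journal of Multivariate Analysis*, 102:506–520.

CHEN, K. and JIN, Z. (2005). Local polynomial regression analysis of clustered data. *Biometrika*, 92:59–74.

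FENG, Y. and BERAN, J. (2013). Optimal convergence rates in non-parametric regression with fractional time series errors. *Journal of Time Series Analysis*, 34:30–39.

HALL, P. and HART, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Processes and their Applications*, 36:339–351.

HOSKING, J. R. M. (1981). Fractional differencing. *Biometrika*, 68:165–176.

INOUE, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. *Probability Theory and Related Fields*, 140:523–551.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10:154–166.

LIN, X. and CARROLL, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *Journal of the American Statistical Association*, 95:520–534.

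MARTINS-FILHO, C. and YAO, F. (2009). Nonparametric regression estimation with general parametric error covariance. *Journal of Multivariate Analysis*, 100:309–333.

SIMON, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, Providence.

ULLAH, A. and ROY, N. (1998). Nonparametric and semiparametric econometrics of panel data. In *Handbook of Applied Economic Statistics*, pp. 579–604. Marcel Dekker, New York.

VILAR-FERNÁNDEZ, J. M. and FRANCISCO-FERNÁNDEZ, M. (2002). Local polynomial regression smoothers with AR-error structure. *Test*, 11(2):439–464.

XIAO, Z., LINTON, O. B., CARROLL, R. J., and MAMMEN, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *Journal of the American Statistical Association*, 98:980–992.
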